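# Functional Conjugacy on General Sample Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a dominated Bayesian model with strictly positive prior densities, a mapping from the data to the posterior parameters is a sufficient statistic (Orbanz, 2009). The usual route from there to exponential families is the Pitman–Koopman theorem, which requires regularity in the data. We reach the exponential family conclusion with no topology on the sample space and no domination assumption on the sampling model. We assume instead that priors and posteriors have strictly positive densities, that they are continuously and identifiably parametrized, and that the updates are continuous in the hyperparameter. The parametric class may change with each update. If $k+1$ successive updates have convex hyperparameter sets in $\mathbb R^k$, then, up to a prior null set, the model is an exponential family of order at most $k$. Fewer updates do not suffice. This is a case of a sharp inequality that bounds the order of the model by the dimension and the Betti numbers of the hyperparameter spaces. For an unlimited number of updates, we determine the polynomial rate at which some Betti number must grow if the dimension is kept below the order.

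## 1 Introduction

Conjugate priors are useful because they reduce Bayesian inference to the update of a few hyperparameters. Orbanz (2009) isolated this property under the name *functional conjugacy*: the posterior belongs to a parametric class, possibly different from that of the prior, and its parameter is a measurable function of the data and the prior hyperparameter. His main theorem states that, for dominated models and strictly positive prior densities, this function is a sufficient statistic. He combines it with the Pitman–Koopman theorem to conclude that finite-dimensional functional conjugacy is confined to exponential families.

The second step needs more than measurability, since a measurable map can store a whole sample in one real number. The standard remedy is to assume that the observations range over a Euclidean region, and that densities and statistics are continuous or smooth in the data. For counts, words or graphs, such assumptions are of no help. Every function on a discrete sample space is continuous.

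We show that the regularity can be moved entirely from the data to the hyperparameter. Consider successive updates
$$Y_0\longrightarrow Y_1\longrightarrow Y_2\longrightarrow\cdots,$$
where $Y_n$ is the hyperparameter space used after $n$ observations. Suppose that each $Y_n$ parametrizes strictly positive densities continuously and injectively, and that each update is measurable in the observation and continuous in the hyperparameter. Let $r$ be the order of the sampling model as an exponential family, up to a prior null set, with $r=\infty$ if it is not such a family. Our main result (Th. 2) is that
$$\dim Y_{k+1}\le k\qquad\Longrightarrow\qquad r\le k+\sum_{q=0}^k\binom kq\, b_q(Y_{q+1}),$$
where $b_q$ is the $q$th reduced Betti number. For convex hyperparameter sets the sum vanishes, and for semialgebraic sets it is finite. In both cases the model has an additive sufficient statistic of explicitly bounded dimension, at every sample size. Domination and common support of the sampling distributions are part of the conclusion. A second result (Th. 3) treats unlimited sequences of updates, and shows in particular that bounded dimension and polynomially growing Betti numbers already force an exponential family.

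For an informal picture, take $k=1$. Bayes' theorem says
$$\log(\text{posterior density})=\log(\text{prior density})+\log f(x|\,\cdot\,)+\text{const},$$
so each observation acts on log-densities as a translation. If $r\ge2$, there are three observations $x_0,x_1,x_2$ whose translation vectors are not collinear. If $Y_1$ is an interval, we can join the posterior under $x_0$ to those under $x_1$ and $x_2$ by two paths. Update the first path by $x_0$ and by $x_2$, and the second by $x_0$ and by $x_1$. The four resulting paths in $Y_2$ form a curved parallelogram. If this loop can be filled in $Y_2$, the translates of the filling form a doubly periodic surface, and so $Y_2$ cannot be one-dimensional. The argument never interpolates between observations. The Betti numbers count the obstructions to the fillings it requires.

## 2 Background

We fix the setting, review earlier results, and recall the notions from exponential families and topology that appear in the theorems.

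### 2.1 Formal Setting

The sample space $(\Omega_x,\mathcal B_x)$ and the parameter space $(\Omega_\theta,\mathcal B_\theta)$ are measurable spaces with countably generated $\sigma$-algebras. The sampling model is an arbitrary Markov kernel $\theta\mapsto P_\theta$, and observations are conditionally i.i.d. given $\theta$. A *posterior* under a prior $\pi$ is a Markov kernel $x\mapsto Q_x$ with $\pi(d\theta)P_\theta(dx)=P_\pi(dx)Q_x(d\theta)$, where $P_\pi=\int P_\theta\,\pi(d\theta)$.

Fix a probability measure $\mu$ on $\Omega_\theta$. We call a prior *positive* if it has a strictly positive $\mu$-density. A $\sigma$-finite reference measure gives nothing more general, as it can be replaced by an equivalent probability measure.

Let $V$ be the vector space of real measurable functions on $\Omega_\theta$, modulo those that are $\mu$-a.e. constant. Put
$$\|u\|=\iint\min\{1,|u(\theta)-u(\theta')|\}\,\mu(d\theta)\,\mu(d\theta').$$
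The translation-invariant metric $\|u-v\|$ makes $V$ a separable Hausdorff topological vector space. Its finite-dimensional subspaces are therefore closed and carry their Euclidean topology. For a positive prior $\pi$, let
$$\Lambda(\pi)\in V$$
be the class of $\log(d\pi/d\mu)$. The map $\Lambda$ is injective. Convergence in $V$ is a weak requirement: for positive priors, $\Lambda(\pi_i)\to\Lambda(\pi)$ holds if $\pi_i\to\pi$ in total variation, or if suitable constant multiples of the densities converge a.e. to the density of $\pi$. The use of such a vector space, in which Bayes updates are translations, is standard; see van den Boogaart et al. (2010).

### 2.2 Sufficient Statistics

A sampling model and a family of priors with hyperparameter $y$ are *functionally conjugate* if the posterior given $x$ can be written as $\pi^{T(x,y)}$, for a Markov kernel $t\mapsto\pi^t$ and a measurable *posterior index* $T$.

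**Theorem 1** (Orbanz, 2009, Theorem 4)**.** *Suppose that a dominated sampling model and a dominated family of priors, both on Borel spaces, are functionally conjugate with index $T$. If all prior densities are strictly positive, then $T(\,\cdot\,,y)$ is sufficient for the sampling model, for each $y$.*

Changing $P_\theta$ on a prior null set changes no posterior. We therefore read this theorem, and state our own, up to a null set of parameters.

The results that lead from a finite-dimensional sufficient statistic to an exponential family go back to Darmois (1935), Koopman (1936) and Pitman (1936). Barndorff-Nielsen and Pedersen (1968) obtain order at most $k$ from a continuous $\mathbb R^k$-valued sufficient statistic for more than $k$ observations. They assume positive continuous densities on a Euclidean region, continuously differentiable if $k>1$. Hipp (1974) treats locally Lipschitz real-valued statistics. Necessary conditions for finite-dimensional filters, which concern recursive updates as we do, likewise rest on smoothness in the observations (Sawitzki, 1981; Ferrante and Runggaldier, 1990).

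On discrete sample spaces, the known results have a different form. Andersen (1970) imposes structural conditions on the sufficient statistic, and Lauritzen (1975) describes models through the commutative semigroup in which the statistic takes its values. Denny (1972) shows that, for a positive non-exponential family on a countable set, each sufficient statistic is one-to-one modulo permutations on an infinite product set.

Two further results start from the update mechanism. Bar-Lev et al. (1994) show that the likelihood is an exponential family if the conjugate class is itself assumed to be of exponential form. Lee and Toner (2026) characterize exponential families among smooth models by the commutation of natural-gradient update flows, and extend this to other preconditioned gradient flows. Their sample space is general, but their state is a point estimate together with a count, and their argument uses Lie brackets. We prescribe no form for the priors, and use neither flows nor derivatives.

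### 2.3 Exponential Families and Their Canonical Priors

**Definition 1.** The *order* $r$ of the sampling model is the least integer $d\ge0$ for which there are a $\sigma$-finite measure $\nu$ and measurable maps $S:\Omega_x\to\mathbb R^d$, $\eta:\Omega_\theta\to\mathbb R^d$ and $\phi:\Omega_\theta\to\mathbb R$ such that
$$P_\theta(dx)=\exp\big(\langle S(x)|\eta(\theta)\rangle-\phi(\theta)\big)\,\nu(dx)\qquad\text{for }\mu\text{-a.e. }\theta. \tag{1}$$
If there is no such integer, $r=\infty$.

Curved families are included. When $d=r$, the components of $\eta$ are linearly independent in $V$. Otherwise one of them could be eliminated, with a factor depending only on $x$ absorbed into $\nu$.

Suppose that (1) holds and that $f(x|\theta)$ is a jointly measurable, strictly positive density of the model. Uniqueness of densities and Fubini's theorem give, for almost every $x$,
$$\log f(x|\,\cdot\,)=\langle S(x)|\eta\rangle-\phi\qquad\text{in }V. \tag{2}$$

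Every model of finite order has conjugate priors of the canonical type (Raiffa and Schlaifer, 1961; Diaconis and Ylvisaker, 1979). Take $d=r$ and, for $y\in\mathbb R^r$, define
$$\pi_n^y(d\theta)\propto\exp\big(\langle y|\eta(\theta)\rangle-n\phi(\theta)\big)\,e^{-|\eta(\theta)|^2-\phi(\theta)^2}\mu(d\theta),\qquad T_n(x,y)=y+S(x). \tag{3}$$
The second exponential factor makes the densities bounded, so all these priors are proper. The posterior under $\pi_{n-1}^y$ is $\pi_n^{T_n(x,y)}$, and $y\mapsto\Lambda(\pi_n^y)$ is affine and injective.

### 2.4 Dimension and Betti Numbers

For a separable metrizable space $Y$, we write $\dim Y$ for the covering dimension. Thus $\dim Y\le k$ means that every finite open cover has a finite open refinement in which no point lies in more than $k+1$ sets. We use three standard facts (Engelking, 1978): $\dim\mathbb R^k=k$; passing to a subspace does not increase dimension; and a finite union of closed subspaces of dimension at most $k$ has dimension at most $k$.

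Fix any field $\mathbb F$. For nonempty $Y$, let
$$b_q(Y)=\dim_{\mathbb F}\widetilde H_q(Y;\mathbb F)\in\{0,1,\ldots,\infty\}$$
be the reduced singular Betti numbers. In particular, $b_0(Y)+1$ is the number of path components. All $b_q(Y)$ vanish if $Y$ is convex or, more generally, contractible. They are finite if $Y$ is a compact manifold or a semialgebraic set.

## 3 Conjugate Sequences

We now require that the output of one functionally conjugate update can serve as input to the next. Closure of a single class under sampling is not assumed.

**Formal definition.** Let $N$ be a positive integer or $\infty$. The index $n$ ranges over the nonnegative integers not exceeding $N$.

**Definition 2.** A *conjugate sequence of length $N$* consists of nonempty separable metrizable spaces $Y_n$, positive priors $\pi_n^y$ for $y\in Y_n$, and maps $T_n:\Omega_x\times Y_{n-1}\to Y_n$ for $n\ge1$, such that:

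- **(C1)** For each $y\in Y_{n-1}$, the map $T_n(\,\cdot\,,y)$ is Borel measurable, and $x\mapsto\pi_n^{T_n(x,y)}$ is a posterior under $\pi_{n-1}^y$.
- **(C2)** The map $y\mapsto\Lambda(\pi_n^y)$ is continuous and injective on $Y_n$.
- **(C3)** For each $x$, the map $T_n(x,\,\cdot\,)$ is continuous.

Condition (C1) expresses functional conjugacy. The space $Y_0$ may be a single point. The priors (3) form an infinite conjugate sequence with $Y_n=\mathbb R^r$.

Conditions (C2) and (C3) concern the choice of coordinates, and do not restrict the classes of priors themselves. To see this, let the model have a jointly measurable positive density $f$. Let $\mathcal M_n$ be any nonempty sets of positive priors such that Bayes' formula maps $\mathcal M_{n-1}$ into $\mathcal M_n$ for every $x$. Then the subspaces $Y_n=\Lambda(\mathcal M_n)$ of $V$, with $T_n(x,y)=y+\log f(x|\,\cdot\,)$, form a conjugate sequence. Measurability in $x$ follows from Fubini's theorem and the separability of $V$.

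**Main results.** The first theorem uses only finitely many updates.

**Theorem 2** (Conjugacy bounds the order of the model)**.** *Let $k\ge0$. If the sampling model admits a conjugate sequence of length $k+1$ with $\dim Y_{k+1}\le k$, then its order satisfies*
$$r\;\le\;k+\sum_{q=0}^{k}\binom kq\,b_q(Y_{q+1}). \tag{4}$$
*In particular, if these $k+1$ Betti numbers are finite, the model is an exponential family outside a $\mu$-null set of parameters. If they vanish, its order is at most $k$.*

The second theorem shows what it costs to use fewer than $r$ dimensions indefinitely.

**Theorem 3** (Growth of the hyperparameter spaces)**.** *Suppose that the sampling model admits an infinite conjugate sequence with $\dim Y_n\le k$ for all $n$. For every integer $m$ with $k<m\le r$, there is a $q\in\{0,\ldots,k\}$ such that*
$$\liminf_{n\to\infty}\frac{b_q(Y_n)}{n^{\,m-k+q}}\;\ge\;\frac1{(m-k+q)!}. \tag{5}$$
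*Consequently, if $b_q(Y_n)=O(n^{d_q})$ with $d_q\ge0$ for $0\le q\le k$, then $r\le k+\max_q(d_q-q)$.*

**Relation to sufficiency.** Whenever either theorem gives $r<\infty$, it identifies the sufficient statistic whose existence Th. 1 asserts. By (1) and the factorization theorem, $\sum_{i\le n}S(x_i)\in\mathbb R^r$ is sufficient once the exceptional parameters are removed. This holds for every $n$, including $n>N$. For $n\le N$, let $y_n$ be the hyperparameter obtained from $y_0$ by observing $x_1,\ldots,x_n$. By (2) and Lemma 1 below, outside a null set of samples,
$$\Lambda(\pi_n^{y_n})=\Lambda(\pi_0^{y_0})+\Big\langle\sum_{i\le n}S(x_i)\Big|\eta\Big\rangle-n\phi .$$
By (C2) and the independence of the components of $\eta$, the posterior index $y_n$ and the additive statistic determine each other.

Th. 2 does not contain the classical Pitman–Koopman theorems, which allow statistics that are neither minimal nor recursively computable. It applies to sample spaces and likelihoods which those theorems exclude.

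**Sharpness.** Consider the multinomial model on $\{0,\ldots,r\}$, with $\mu$ uniform on the open simplex. Here $\eta_i=\log(\theta_i/\theta_0)$, $S(0)=0$, and $S(i)$ is the $i$th unit vector. By (2), the order is exactly $r$. Restricting (3) to any nonempty sets $Y_n\subset\mathbb R^r$ with $Y_{n-1}+S(x)\subset Y_n$ gives a conjugate sequence.

For any $k\le r$, take
$$Y_n=\mathbb R^k\times\{a\in\mathbb N_0^{r-k}:\textstyle\sum_ia_i\le n\}.$$
Then $\dim Y_n=k$, $b_0(Y_n)=\binom{n+r-k}{r-k}-1$, and the higher Betti numbers vanish. So equality holds in (4). For $m=r>k$, equality also holds in (5), with $q=0$.

For $1\le q\le k<r$, let $Y_n$ be the product of $\mathbb R^{k-q}$ with the $q$-skeleton of the unit cubical subdivision of $[0,n]^{r-k+q}$. This space has dimension at most $k$. Its reduced homology is concentrated in degree $q$ and has rank $O(n^{r-k+q})$. Hence each value of $q$ is needed in Th. 3, and none of the exponents can be raised.

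The number of updates in Th. 2 is also optimal. Take the Cauchy location model with $\mu$ standard normal, and put
$$Y_n=\{y\in\mathbb R^n:y_1\le\cdots\le y_n\},\qquad \pi_n^y(d\theta)\propto\prod_{i\le n}\frac1{1+(\theta-y_i)^2}\,\mu(d\theta). \tag{6}$$
Let $T_n$ insert $x$ into the ordered list. The poles of the product determine $y$, so this is a conjugate sequence. The spaces $Y_1,\ldots,Y_k$ are convex and have dimension at most $k$. However, the functions $\theta\mapsto\log(1+(\theta-x)^2)$ are linearly independent in $V$, since their derivatives have distinct poles. By (2), $r=\infty$.

**Discussion of assumptions.** The following examples show why the hypotheses are there.

*Continuity.* Recode each $Y_n$ in (6), $n\ge1$, by a Borel isomorphism onto $\mathbb R$. This gives the Cauchy model identifiable, measurable, one-dimensional updates at every sample size. So the continuity requirements in (C2) and (C3) cannot both be replaced by measurability. The example also shows that Corollary 1 of Orbanz (2009) needs a regularity hypothesis beyond measurability of the index.

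*Identifiability.* In the multinomial model, let $Y_n=[0,1]$ and $T_n(x,y)=(2x+y)/(2r+1)$. The images of $T_n(0,\cdot),\ldots,T_n(r,\cdot)$ are disjoint intervals. Define curves $a_n:[0,1]\to\mathbb R^r$ by $a_0=0$ and $a_n(T_n(x,y))=a_{n-1}(y)+S(x)$, with linear interpolation on the gaps. Assign to $y$ the prior $\pi_n^{a_n(y)}$ of (3). All conditions except injectivity hold, and $r$ is arbitrary.

*Positivity.* In the same model, add to $\mu$ an atom at an interior point $\theta^*$. For count vectors $a\in\mathbb N_0^{r+1}$ of total $n$ and for $0<s\le1$, take the prior
$$(1-s)\,\mathrm{Dirichlet}(a+\mathbf 1)+s\,\delta_{\theta^*}.$$
These priors are parametrized, injectively and continuously in total variation, by a star $Y_n$ with finitely many rays and center $s=1$. The star is contractible and one-dimensional. Bayes' formula maps $Y_n$ continuously into $Y_{n+1}$. Only the prior at the center fails to be positive, and again $r$ is arbitrary.

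*Finite Betti numbers.* For any model with positive probabilities on a countable sample space, the posteriors under $\mu$ after $n$ observations form a countable set. With the discrete topology, these sets form a conjugate sequence of dimension zero. This includes models of infinite order, such as $P_\theta(\{x\})\propto(1+(\theta-x)^2)^{-1}$ on $\mathbb Z$. Dimension alone therefore implies nothing.

*The null set.* Suppose that $\Omega_\theta$ is a metric space with its Borel sets, that $\mu$ has full support, and that the $P_\theta$ are mutually absolutely continuous and continuous in total variation. Then a representation (1) extends to every $\theta$. Indeed, form the analogue of $V$ over the sample space. The class of $\log(dP_\theta/d\nu)$ is continuous in $\theta$. It lies in the span of the components of $S$ for a dense set of $\theta$, and that span is closed.

**Consequences for finite-dimensional models.** Ths. 2 and 3, together with the priors (3), characterize the order by conjugacy.

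**Corollary 1.** *For each $k\ge0$, the following are equivalent.*

1. *The model has order at most $k$.*
2. *It admits a conjugate sequence of length $k+1$ whose hyperparameter spaces are convex subsets of $\mathbb R^k$.*
3. *It admits an infinite conjugate sequence with $\dim Y_n\le k$ and $\sup_nb_q(Y_n)<\infty$ for all $q\le k$.*

*Moreover, if $r=\infty$, then every conjugate sequence whose spaces have finite Betti numbers satisfies $\dim Y_n\ge n$ for all $n$.*

The last statement is Th. 2 with $k=n-1$. Under its assumptions, a model that is not an exponential family needs at least as many hyperparameters as observations, even if the observations are integers.

For a single class closed under sampling, the bound also accounts for the "prior sample size", the coefficient of $\phi$ in the canonical prior.

**Corollary 2.** *Consider an infinite conjugate sequence in which $Y_n=Y$, $\pi_n^y=\pi^y$ and $T_n=T$ do not depend on $n$. If $\dim Y\le k$ and $b_0(Y),\ldots,b_k(Y)$ are finite, then the model has a representation (1) in which $\phi$ and the components of $\eta$ together span a subspace of $V$ of dimension at most $k$.*

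Thus no such class has smaller dimension than the canonical class with log-densities $\langle y|\eta\rangle-\alpha\phi$ relative to a fixed base measure.

## 4 Proof of Theorems 2 and 3

We first show that a model of order at least $m$ yields a lattice $\mathbb Z^m$ of translations of $V$, compatible with the updates. We then regard singular chains as modules over the group ring of this lattice. That is the standard approach to the homology of free abelian covers (Dwyer and Fried, 1987). The principle that a short complex of free modules cannot have homology with small support is familiar from the acyclicity lemma of Peskine and Szpiro (1973). A geometric relative of the case without Betti numbers is the theorem of Banakh et al. (2018) that the $n$-fold sum of a non-flat continuum in $\mathbb R^n$ has interior points.

### Step 1: Updates are translations

**Lemma 1.** *Suppose that a conjugate sequence exists. Then there are a probability measure $\nu_0$ on $\Omega_x$, a measurable function $f:\Omega_x\times\Omega_\theta\to(0,\infty)$, and a set $X_0\in\mathcal B_x$ with $\nu_0(X_0)=1$, with the following properties. Write $\ell(x)\in V$ for the class of $\log f(x|\,\cdot\,)$.*

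*(a) $P_\theta=f(\,\cdot\,|\theta)\,\nu_0$ for $\mu$-a.e. $\theta$.*

*(b) For all $x\in X_0$, $n\ge1$ and $y\in Y_{n-1}$,*
$$\Lambda\big(\pi_n^{T_n(x,y)}\big)=\Lambda(\pi_{n-1}^y)+\ell(x). \tag{7}$$

*(c) If the affine hull of $\ell(X_0)$ has finite dimension $d$, then (1) holds with this $d$, and with $\phi$ and the components of $\eta$ in the linear span of $\ell(X_0)$.*

*Proof.* (a) Fix $y_0\in Y_0$, and put $\pi=\pi_0^{y_0}$ and $\nu_0=P_\pi$. Every value of the kernel $x\mapsto\pi_1^{T_1(x,y_0)}$ is equivalent to $\pi$. Since $\mathcal B_\theta$ is countably generated, the kernel has a jointly measurable density $f(x|\theta)$ with respect to $\pi$ (Doob's theorem; Dellacherie and Meyer, 1982, V.58). Replacing the values $0$ and $\infty$ by $1$, we may assume $0<f<\infty$. By the definition of a posterior,
$$\int_BP_\theta(A)\,\pi(d\theta)=\int_B\int_Af(x|\theta)\,\nu_0(dx)\,\pi(d\theta)\qquad(A\in\mathcal B_x,\ B\in\mathcal B_\theta).$$
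Letting $A$ range over a countable algebra that generates $\mathcal B_x$ proves (a).

(b) Under a positive prior with $\mu$-density $g$, the joint law has density $f(x|\theta)g(\theta)$ with respect to $\nu_0\otimes\mu$. The marginal law of $x$ is therefore equivalent to $\nu_0$, and one posterior has density proportional to $f(x|\,\cdot\,)g$ for $\nu_0$-a.e. $x$. Any two posteriors agree, as measures, for almost every $x$, because $\mathcal B_\theta$ is countably generated. So for fixed $n$ and $y$, (7) holds for $\nu_0$-a.e. $x$.

Choose a countable dense subset of each $Y_{n-1}$, and let $X_0$ be a measurable set of full measure on which (7) holds for all these countably many pairs $(n,y)$. For $x\in X_0$, both sides of (7) are continuous in $y$ by (C2) and (C3). Hence (7) holds for all $y$.

(c) Choose $-\phi$ in the affine hull, and a basis $\eta_1,\ldots,\eta_d$ of its direction space. Fix measurable representatives of these classes. For $x\in X_0$, there is a unique $S(x)\in\mathbb R^d$ with $\ell(x)=\langle S(x)|\eta\rangle-\phi$ in $V$. By (7) with $n=1$ and $y=y_0$, the map $\ell$ is Borel on $X_0$. Coordinates on a finite-dimensional subspace of $V$ are continuous, so $S$ is measurable.

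For $x\in X_0$, the function
$$\theta\mapsto\log f(x|\theta)-\langle S(x)|\eta(\theta)\rangle+\phi(\theta)$$
equals a constant $\psi(x)$ for $\mu$-a.e. $\theta$. The function $\psi$ is measurable, since $\arctan\psi(x)$ is the $\mu$-integral of a bounded, jointly measurable function. Extend $S$ and $\psi$ by zero outside $X_0$. Fubini's theorem and (a) now give (1) with $\nu=e^\psi\nu_0$. □

### Step 2: A lattice of translations

Let $m$ be an integer with $1\le m\le r$. By Lemma 1(c), there are $x_0,\ldots,x_m\in X_0$ for which the vectors
$$v_i=\ell(x_i)-\ell(x_0),\qquad i=1,\ldots,m,$$
are linearly independent. They generate a discrete subgroup $\Gamma\cong\mathbb Z^m$ of $V$. Let $C(V)$ be the singular chain complex of $V$ over $\mathbb F$, and let $\varepsilon:C_0(V)\to\mathbb F$ be the augmentation, that is, the sum of the coefficients. Then $C(V)$ is a complex of modules over
$$R=\mathbb F[\Gamma]=\mathbb F[t_1^{\pm1},\ldots,t_m^{\pm1}],$$
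where $t_i$ acts as translation by $v_i$.

Define continuous injections $u_n:Y_n\to V$ by $u_n(y)=\Lambda(\pi_n^y)-n\ell(x_0)$. With $v_0=0$, equation (7) becomes
$$u_{n+1}\big(T_{n+1}(x_i,y)\big)=u_n(y)+v_i,\qquad i=0,\ldots,m.$$
Let $C^n\subset C(V)$ be the subcomplex spanned over $\mathbb F$ by the simplices $u_n\circ s$, where $s$ is a singular simplex in $Y_n$. We write $C^n_q$ for its part in degree $q$. These complexes have three properties.

- **(P1)** $C^n\subset C^{n+1}$ and $t_iC^n\subset C^{n+1}$ for all $i$. This follows from the last display and (C3).
- **(P2)** $C^n$ is isomorphic, as an augmented complex, to the singular complex of $Y_n$. This holds because $u_n$ is injective.
- **(P3)** The image of each simplex in $C^n$ has dimension at most $\dim Y_n$. This holds because $u_n$ restricts to an embedding on every compact set.

The remaining steps use the conjugate sequence only through (P1)–(P3).

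### Step 3: An obstruction in dimension $k$

**Lemma 2.** *Let $L=(L_{k+1}\to\cdots\to L_0)$ be a complex of finitely generated free $R$-modules, and let $\alpha:L\to C(V)$ be an $R$-linear chain map with $\varepsilon\alpha_0\ne0$. Suppose that every singular simplex occurring in the image of $\alpha$ has image of dimension at most $k$. Then*
$$H^j(\operatorname{Hom}_R(L,R))\ne0\qquad\text{for some }j\in\{0,\ldots,k\}.$$

*Proof.* We first map $L$ into a free complex that vanishes above degree $k$.

Finitely many simplices occur in the images under $\alpha$ of a basis of $L$. Let $Z\subset V$ be the union of all $\Gamma$-translates of their images, so that $\alpha$ takes values in $C(Z)$. Put $\delta=\inf\{\|\gamma\|:\gamma\in\Gamma,\gamma\ne0\}>0$. Give $Z/\Gamma$ the metric $\inf_\gamma\|z-z'-\gamma\|$, and let $p:Z\to Z/\Gamma$ be the projection. It is continuous, open, and injective on sets of diameter less than $\delta$.

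Cover the images of the finitely many simplices by finitely many compact subsets of these images, each of diameter less than $\delta$. The map $p$ embeds each subset, and their projections cover $Z/\Gamma$. Hence $Z/\Gamma$ is compact and has dimension at most $k$.

It follows that $Z/\Gamma$ has a finite cover by nonempty open sets $U_a$, with no point in more than $k+1$ of them, such that $U_a\subset p(B_a)$ for some open ball $B_a$ of $Z$ of radius $\delta/4$. Put $O_a=B_a\cap p^{-1}(U_a)$. Then $p^{-1}(U_a)$ is the disjoint union of the open sets $O_a+\gamma$, $\gamma\in\Gamma$.

Let $\mathcal N$ be the nerve of the cover $\{O_a+\gamma\}$ of $Z$, with vertices $(a,\gamma)$. The vertices of any simplex have distinct labels $a$. Therefore $\dim\mathcal N\le k$, and $\Gamma$ acts freely on the simplices of $\mathcal N$ and on its realization $|\mathcal N|$. By the triangle inequality, $O_a$ meets at most one translate of each $O_{a'}$. So $\mathcal N$ is locally finite and has finitely many orbits of simplices.

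Let $(\rho_a)$ be a partition of unity subordinate to $(U_a)$. The continuous functions $(\rho_a\circ p)\mathbb I_{O_a+\gamma}$ are the barycentric coordinates of an equivariant map $g:Z\to|\mathcal N|$.

Order the vertices of each simplex by their labels. The simplicial chain complex $D$ of $\mathcal N$ consists of finitely generated free $R$-modules, and $D_j=0$ for $j>k$. The inclusion $D\to C(|\mathcal N|)$ is an $R$-linear quasi-isomorphism between nonnegatively graded complexes of free $R$-modules. It therefore has an $R$-linear homotopy inverse $\kappa$ (Brown, 1982, Sec. I.8), which preserves the augmentation because boundaries have augmentation zero. We obtain an $R$-linear chain map
$$\beta=\kappa\,g_*\,\alpha:L\to D,\qquad\varepsilon\beta_0=\varepsilon\alpha_0\neq0 .$$

Now suppose that $H^j(\operatorname{Hom}_R(L,R))=0$ for $0\le j\le k$. We construct $R$-linear maps $h_j:L_j\to D_{j+1}$ with
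$$\beta_j=\partial h_j+h_{j-1}\partial \tag{8}$$
by descending induction on $j$. For $j=k+1$, (8) holds with $h_{k+1}=0$ and $h_k=0$, since $D_{k+1}=0$. If $0\le j\le k$ and (8) holds in degree $j+1$, then
$$(\beta_j-\partial h_j)\partial=\partial(\beta_{j+1}-h_j\partial)=\partial\partial h_{j+1}=0 .$$
So $\beta_j-\partial h_j$ is a $j$-cocycle of $\operatorname{Hom}_R(L,D_j)$. That complex is a finite direct sum of copies of $\operatorname{Hom}_R(L,R)$, so the cocycle is a coboundary $h_{j-1}\partial$. This proves (8) in degree $j$.

Since $L_{-1}=0$, the case $j=0$ reads $\beta_0=\partial h_0$. Hence $\varepsilon\beta_0=0$, a contradiction. □

### Step 4: Finitely many updates

*Proof (Theorem 2).* Let $B$ denote the sum in (4). We may assume $B<\infty$. Suppose that $r>k+B$, and apply Step 2 with $m=k+1+B$. Let
$$W=\operatorname{span}_{\mathbb F}\{t_1-1,\ldots,t_m-1\}\subset R .$$
Then $\dim_{\mathbb F}W=m$, and $wC^n\subset C^{n+1}$ for $w\in W$, by (P1). For a finite set $I$ of integers and $i\in I$, put $\sigma(i,I)=(-1)^{\#\{j\in I:\,j<i\}}$. Fix a $0$-simplex $c_\emptyset\in C_0^0$.

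*Claim.* For each $s\in\{0,\ldots,k+1\}$, there are linearly independent $w_1,\ldots,w_s\in W$ and chains $c_I\in C^{|I|}_{|I|}$, for nonempty $I\subset\{1,\ldots,s\}$, such that
$$\partial c_I=\sum_{i\in I}\sigma(i,I)\,w_i\,c_{I\setminus\{i\}} . \tag{9}$$

There is nothing to prove for $s=0$. Assume the claim for some $s\le k$. We go through all subsets $I\subset\{1,\ldots,s\}$, including the empty set, in order of nondecreasing size. We maintain a subspace $W'\subset W$, initially $W$ itself. At the stage belonging to $I$, we shrink $W'$ and define an $\mathbb F$-linear map $\lambda_I:W'\to C^{|I|+1}_{|I|+1}$ with $\partial\lambda_I(w)=z_I(w)$, where
$$z_I(w):=\sum_{i\in I}\sigma(i,I)\,w_i\,\lambda_{I\setminus\{i\}}(w)+(-1)^{|I|}\,w\,c_I . \tag{10}$$
Maps defined at earlier stages are restricted to the smaller subspace.

To carry out this stage, put $q=|I|$. The right-hand side of (10) is already defined on the current $W'$. It is linear in $w$ and belongs to $C_q^{q+1}$. It is also a reduced cycle. For $q=0$, this is because $\varepsilon(wc_\emptyset)=0$. For $q\ge1$, (9) and the earlier stages give
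$$\begin{aligned}\partial z_I(w)={}&\sum_{i\in I}\ \sum_{j\in I\setminus\{i\}}\sigma(i,I)\,\sigma(j,I\setminus\{i\})\,w_iw_j\,\lambda_{I\setminus\{i,j\}}(w)\\&+\big((-1)^{q-1}+(-1)^q\big)\,w\sum_{i\in I}\sigma(i,I)\,w_i\,c_{I\setminus\{i\}} .\end{aligned}$$
The second line vanishes, and in the first line the terms $(i,j)$ and $(j,i)$ cancel.

Thus $w\mapsto[z_I(w)]$ is a linear map from $W'$ to $\widetilde H_q(C^{q+1})$. By (P2), the target has dimension $b_q(Y_{q+1})$. Replace $W'$ by the kernel, which lowers its dimension by at most that number. For each vector $w$ in a basis of the new $W'$, choose $\lambda_I(w)\in C^{q+1}_{q+1}$ with boundary $z_I(w)$, and extend linearly. This completes the stage.

After all stages,
$$\dim_{\mathbb F}W'\ge m-\sum_{q=0}^s\binom sq b_q(Y_{q+1})\ge m-B=k+1>s .$$
Choose $w_{s+1}\in W'$ outside the span of $w_1,\ldots,w_s$, and set $c_{I\cup\{s+1\}}=\lambda_I(w_{s+1})$. By (10), equation (9) holds for $I\cup\{s+1\}$. The claim follows by induction.

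Take $s=k+1$, and let $L$ be the Koszul complex of $w_1,\ldots,w_{k+1}$ over $R$. It has a basis element $\omega_I$ in degree $|I|$ for each $I\subset\{1,\ldots,k+1\}$, with $\partial\omega_I=\sum_{i\in I}\sigma(i,I)w_i\omega_{I\setminus\{i\}}$. By (9), the assignment $\omega_I\mapsto c_I$ defines an $R$-linear chain map $\alpha:L\to C(V)$, and $\varepsilon\alpha(\omega_\emptyset)=1$. All $c_I$ lie in $C^{k+1}$. By (P3), Lemma 2 applies, so $H^j(\operatorname{Hom}_R(L,R))\ne0$ for some $j\le k$.

On the other hand, the $w_i$ are independent linear forms in the variables $t_1-1,\ldots,t_m-1$. They form a regular sequence in $\mathbb F[t_1,\ldots,t_m]$, so their Koszul complex over that ring is exact in positive degrees. Exactness is preserved by localization to $R$. The Koszul complex is also self-dual (for both facts on Koszul complexes, see Bruns and Herzog, 1998, Sec. 1.6). Therefore
$$H^j(\operatorname{Hom}_R(L,R))\cong H_{k+1-j}(L)=0\qquad\text{for }0\le j\le k .$$
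This contradiction proves (4). □

### Step 5: Infinitely many updates

*Proof (Theorem 3).* Apply Step 2 with the given $m$, and put
$$C^\infty=\bigcup_{n,s\ge0}(t_1\cdots t_m)^{-s}C^n .$$
By (P1), this union is directed and is a subcomplex of $R$-modules of $C(V)$. By (P3), all its simplices have images of dimension at most $k$.

We construct a complex $L=(L_{k+1}\to\cdots\to L_0)$ of finitely generated free $R$-modules and a chain map $\alpha:L\to C^\infty$ that is injective on $H_q$ for $q\le k$. Let $L_0=R$, and let $\alpha$ send $1$ to a $0$-simplex. Suppose that $L$ and $\alpha$ are defined up to degree $q\le k$. The cycles $z\in L_q$ for which $\alpha(z)$ is a boundary in $C^\infty$ form a submodule. It is finitely generated, because $R$ is Noetherian. Let $L_{q+1}$ be free with one basis element for each generator $z$. Give this element the boundary $z$, and let $\alpha$ send it to a chain in $C^\infty_{q+1}$ with boundary $\alpha(z)$. Then $H_q(L)\to H_q(C^\infty)$ is injective, as required.

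By Lemma 2, $H^j(\operatorname{Hom}_R(L,R))\ne0$ for some $j\le k$. The universal coefficient spectral sequence
$$\operatorname{Ext}_R^i(H_q(L),R)\ \Longrightarrow\ H^{i+q}(\operatorname{Hom}_R(L,R))$$
then gives $i,q\ge0$ with $i+q\le k$ and $\operatorname{Ext}^i_R(M,R)\ne0$, where $M=H_q(L)$.

For a nonzero finitely generated module over a Cohen–Macaulay ring, the least $i$ with $\operatorname{Ext}_R^i(M,R)\ne0$ equals the height of $\operatorname{Ann}M$ (Bruns and Herzog, 1998, Secs. 1.2 and 2.1). The ring $R$ is regular, hence Cohen–Macaulay. So there is a prime ideal $\mathfrak p\supset\operatorname{Ann}M$ of height at most $k-q$. The ideal $\operatorname{Ann}M$ is the intersection of the annihilators of finitely many generators of $M$. One of these generators, $\xi$, therefore satisfies $\operatorname{Ann}\xi\subset\mathfrak p$.

Put $e=m-k+q\ge1$. The fraction field of $R/\mathfrak p$ is generated by the images of $t_1,\ldots,t_m$, and its transcendence degree over $\mathbb F$ is $m-\operatorname{ht}\mathfrak p\ge e$. After renumbering, $t_1,\ldots,t_e$ are algebraically independent modulo $\mathfrak p$. No nonzero polynomial in these variables annihilates $\xi$. Hence the elements
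$$t_1^{a_1}\cdots t_e^{a_e}\,\xi,\qquad a\in\mathbb N_0^e,$$
are linearly independent over $\mathbb F$ in $M$, and so are their images in $H_q(C^\infty)$.

Multiplying $\xi$ by a power of the unit $t_1\cdots t_m$, we may assume that its image is represented by a cycle $z\in C_q^{n_0}$ for some $n_0$. Let $n\ge n_0$. By (P1), the cycles $t_1^{a_1}\cdots t_e^{a_e}z$ with $a_1+\cdots+a_e\le n-n_0$ lie in $C^n$. Their classes are independent in $H_q(C^\infty)$, and hence in $H_q(C^n)$. By (P2),
$$b_q(Y_n)\ge\binom{n-n_0+e}{e}-1,$$
where the subtraction accounts for reduced homology when $q=0$. This proves (5).

For the last assertion, (5) and $b_q(Y_n)=O(n^{d_q})$ give $m\le k+\max_q(d_q-q)$ for every integer $m$ with $k<m\le r$. If there is no such $m$, then $r\le k$, and the bound holds because $d_0\ge0$. □

*Proof (Corollary 2).* By Lemma 1(c), it suffices to show that the linear span of $\ell(X_0)$ has dimension at most $k$. Suppose not. Put $m=k+1$, and choose $x_1,\ldots,x_m\in X_0$ such that the vectors $v_i=\ell(x_i)$ are linearly independent. Repeat Step 2 with these vectors and with $u_n(y)=\Lambda(\pi^y)$. The complexes $C^n$ do not depend on $n$, and (7) gives $t_iC^n\subset C^n$. Thus (P1)–(P3) hold. Step 5 then shows that $b_q(Y)=\infty$ for some $q\le k$, contrary to assumption. □

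## References

Andersen, E. B. (1970). Sufficiency and exponential families for discrete sample spaces. *J. Amer. Statist. Assoc.*, **65**, 1248–1255.

Banakh, T., Jabłońska, E., and Jabłoński, W. (2018). The continuity of additive and convex functions, which are upper bounded on non-flat continua in $\mathbb R^n$. arXiv:1805.01997.

Bar-Lev, S. K., Enis, P., and Letac, G. (1994). Sampling models which admit a given general exponential family as a conjugate family of priors. *Annals of Statistics*, **22**, 1555–1586.

Barndorff-Nielsen, O. and Pedersen, K. (1968). Sufficient data reduction and exponential families. *Math. Scand.*, **22**, 197–202.

Brown, K. S. (1982). *Cohomology of Groups*. Springer.

Bruns, W. and Herzog, J. (1998). *Cohen–Macaulay Rings*, revised edition. Cambridge University Press.

Darmois, G. (1935). Sur les lois de probabilité à estimation exhaustive. *C. R. Acad. Sci. Paris*, **200**, 1265–1266.

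Dellacherie, C. and Meyer, P.-A. (1982). *Probabilities and Potential B*. North-Holland.

Denny, J. L. (1972). Sufficient statistics and discrete exponential families. *Ann. Math. Statist.*, **43**, 1320–1322.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics*, **7**, 269–281.

Dwyer, W. G. and Fried, D. (1987). Homology of free abelian covers, I. *Bull. London Math. Soc.*, **19**, 350–352.

Engelking, R. (1978). *Dimension Theory*. North-Holland.

Ferrante, M. and Runggaldier, W. J. (1990). On necessary conditions for the existence of finite-dimensional filters in discrete time. *Systems & Control Letters*, **14**, 63–69.

Hipp, C. (1974). Sufficient statistics and exponential families. *Annals of Statistics*, **2**, 1283–1292.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.*, **39**, 399–409.

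Lauritzen, S. L. (1975). General exponential models for discrete observations. *Scand. J. Statist.*, **2**, 23–33.

Lee, T. and Toner, W. (2026). Order-invariant online learning forces an exponential family. arXiv:2612.28764.

Orbanz, P. (2009). Functional conjugacy in parametric Bayesian models. Manuscript, University of Cambridge.

Peskine, C. and Szpiro, L. (1973). Dimension projective finie et cohomologie locale. *Publ. Math. IHÉS*, **42**, 47–119.

Pitman, E. J. G. (1936). Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.*, **32**, 567–579.

Raiffa, H. and Schlaifer, R. (1961). *Applied Statistical Decision Theory*. Harvard University Press.

Sawitzki, G. (1981). Finite dimensional filter systems in discrete time. *Stochastics*, **5**, 107–114.

van den Boogaart, K. G., Egozcue, J. J., and Pawlowsky-Glahn, V. (2010). Bayes linear spaces. *SORT*, **34**, 201–222.
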